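\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\ur}{\underline{r}}

\title{Consumption Rules for Time-Inconsistent Agents:\\
Existence of Markov Equilibria with Fair Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous time saving problem of a sophisticated agent with
non-constant discounting, when there is no exogenous noise but fair lotteries
over wealth are available. We prove that a Markov equilibrium with a continuous
consumption rule exists on every finite horizon. The result covers every bounded
continuous discount rate, all strictly concave $C^1$ utility and bequest
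functions with the Inada properties, and a class of technologies containing the
linear and Cobb--Douglas ones. The equilibrium is a subsequential limit of
discrete time equilibria. For concave technologies it solves the modified HJB
(Hamilton--Jacobi--Bellman) equation outside countably many dates. For a linear
technology, one initial lottery is enough, and the path is deterministic
afterwards. There are smooth data for which lotteries cannot be avoided by any
equilibrium with a continuous consumption rule. We also obtain a globally
defined stationary equilibrium with lotteries in the infinite horizon Ramsey
model with depreciation, for nonincreasing integrable discount factors.
\end{abstract}

\section{Introduction}

If the discount rate depends on the delay, a plan that is optimal today will be
abandoned tomorrow. Strotz (1956) posed this problem for a consumer who saves in
continuous time. A sophisticated consumer anticipates what her later selves will
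do, so her consumption rule must be an equilibrium of a game with one player for
each date. Pollak (1968) and Barro (1999) found such rules for logarithmic
utility. For general utility, Ekeland and Lazrak (2006), Karp (2007) and
Mar\'{\i}n-Solano and Navas (2009b) derived a dynamic programming equation with a
non-local term.

Mar\'{\i}n-Solano and Navas (2009a) carried this modified HJB equation over to
diffusions, and applied it to Merton's (1969) model with logarithmic, power and
exponential utility. They introduce the equilibrium as a limit of discrete time
games, and point out that the passage to the limit is formal. This leaves two
basic questions. Does the equation have a solution when none can be guessed? Do
the discrete games lead to one?

Much is now known when there is noise. Yong (2012) proved well-posedness for
uncontrolled nondegenerate diffusions, and L\"u, Ma and Wang (2026a) for
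uniformly elliptic controlled ones. Mbodji (2026) treats Merton's model with
general utility through a parabolic equation whose diffusion coefficient comes
from the risk premium. Desmettre (2026) proves convergence of discrete equilibria
near a given smooth solution.

Without noise, the existence results known to us are local (Ekeland and Lazrak
(2006, 2010)) or rely on a special structure, such as the stationary saving game
of Cao and Werning (2016). For degenerate problems, L\"u, Ma and Wang (2026b)
show that a continuous equilibrium may fail to exist, and construct set-valued
solutions. Their main existence theorem for a continuous equilibrium needs
ellipticity outside an absorbing set. Even in discrete time, Markov equilibria
can fail to exist (Peleg and Yaari (1973)) or be discontinuous (Harris and
Laibson (2001), Krusell and Smith (2003)). The work closest to ours is Chatterjee
and Eyigungor (2016). They show, for quasi-geometric discounting in discrete
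time, that fair lotteries yield continuous Markov equilibria.

Our starting point is the equation of Mar\'{\i}n-Solano and Navas (2009a) with a
zero risk premium. Stocks are then fair bets. For a concave value function the
portfolio term vanishes, and the equation looks like the deterministic one. But
where the value function is affine every bet is a maximizer, and the bet chosen
changes the expectation in the non-local term. We show that this freedom makes
the equation globally solvable, if instantaneous lotteries are admitted among the
bets.

Theorem 1 gives a Markov equilibrium on any finite horizon, for any bounded
continuous discount rate and under the assumptions on utility and technology
listed in Section 2. It is a limit, along a subsequence, of exact equilibria of
the discrete games. For a linear technology, Theorem 2 shows that the agent draws
at most one lottery, at the start. Theorem 3 shows that lotteries are really
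needed. It assumes a linear technology, a $C^1$ discount rate with nonzero
initial slope, and $C^2$ utilities with negative second derivatives. An
arbitrarily small change in the bequest function then rules out every
lottery-free equilibrium with a continuous consumption rule. Theorem 4 gives a
stationary equilibrium on the whole state space of the Ramsey model, for a
nonincreasing integrable discount factor and a technology that is very productive
at low capital and has negative net marginal product at high capital. All four
results concern the game in which lotteries are allowed. We do not claim
uniqueness.

The use of lotteries to make the continuation value concave comes from Chatterjee
and Eyigungor (2016). What is needed in addition is control of the equilibria as
the period shrinks. It is known that the effective discount rate is a weighted
average of the agent's rates (Barro (1999), Harris and Laibson (2001), Mbodji
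(2026)). With lotteries the weights are nonnegative, and this gives an Euler
inequality along \emph{every} sample path. To keep the Markov property in the
limit we use Lipschitz transition kernels, an idea of Kellerer (1972).

Section 2 sets out the model. Section 3 solves the discrete games and passes to
the limit. Section 4 treats the linear and Ramsey technologies, and Section 5
concludes.

\section{The Model}

Wealth $W_s>0$ evolves according to
\begin{equation}\label{state}
dW_s=[f(W_s)-c_s]\,ds+dM_s\;,
\end{equation}
where $c_s$ is consumption, $f$ is net income, and the martingale $M$ is the gain
from the fair lotteries that the agent chooses. The discount factor is
$\theta(\tau)=\exp(-\int_0^\tau r(s)\,ds)$, and the $t$-agent has the objective
\[
E\left[\int_t^T\theta(s-t)u(c_s)\,ds+\theta(T-t)F(W_T)\right].
\]
We assume throughout:
\begin{itemize}
\item[(A1)] $r$ is continuous on $[0,\infty)$, with values in a bounded interval
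$[\ur,\bar r]$.
\item[(A2)] $u,F\in C^1(0,\infty)$, and $u'$, $F'$ are strictly decreasing
bijections of $(0,\infty)$.
\item[(A3)] $f\in C[0,\infty)\cap C^1(0,\infty)$, $f(0)=0$, $f'\geq-d$ for some
$d>0$, and $f'$ is bounded on $[1,\infty)$.
\end{itemize}
Neither monotonicity of $r$ nor concavity of $f$ is required. The case
$f(x)=\mu_0x$ corresponds to Merton's model with a zero risk premium, and
$f(x)=x^\gamma-dx$, with $0<\gamma<1$, to the Ramsey model.

\begin{definition}\rm
A \emph{Markov plan} consists of a continuous rule
$c:[0,T]\times(0,\infty)\to(0,\infty)$ and transition probabilities
$P_{t,s}(x,dy)$ on $(0,\infty)$, $t\leq s$. They are measurable in $(s,x)$,
satisfy the Chapman--Kolmogorov equation, and $P_{t,t}$ is the identity. For $x$
in a compact set, all the $P_{t,s}(x,\cdot)$ are carried by one compact subset of
$(0,\infty)$. Finally, writing $E_{t,x}g(W_s)=P_{t,s}g(x)$,
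\begin{equation}\label{budget}
E_{t,x}W_s=x+\int_t^sE_{t,x}[f(W_v)-c(v,W_v)]\,dv\;.
\end{equation}
\end{definition}

By the Markov property, (\ref{budget}) expresses that $M$ in (\ref{state}) is a
martingale. The $t'$-agent, $t'\leq t$, values the plan started at $(t,x)$ at
\[
J(t';t,x)=\int_t^T\theta(s-t')E_{t,x}u(c(s,W_s))\,ds+\theta(T-t')E_{t,x}F(W_T)\;.
\]
The value function is $V(t,x)=J(t;t,x)$. Let $K(t,x)$ be the same expression as
$V(t,x)$, with $-\theta'=r\theta$ in place of $\theta$. Then, locally uniformly in
$y$,
\begin{equation}\label{expand}
J(t;t+\epsilon,y)=V(t+\epsilon,y)-\epsilon K(t+\epsilon,y)+o(\epsilon)\;.
\end{equation}

A \emph{deviation} at $(t,x)$ is a pair of progressively measurable processes
$(c',W')$ on some interval $[t,t+\epsilon_0]$, on any filtered probability space,
with values in a compact subset of $(0,\infty)$. We require that $W'$ be right
continuous, that $EW'_t=x$, and that $W'_s-\int_t^s[f(W'_v)-c'_v]\,dv$ be a
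martingale. Thus an immediate lottery is allowed, as are diffusive bets and
jumps. The equilibrium condition is the usual one (Ekeland and Lazrak (2006),
Ekeland and Pirvu (2008)), applied to these deviations.

\begin{definition}\label{defeq}\rm
A Markov plan is an \emph{equilibrium} if, for every $t<T$, $x>0$ and every
deviation at $(t,x)$,
\begin{equation}\label{eq}
\limsup_{\epsilon\downarrow0}\frac1\epsilon\left\{E\left[\int_t^{t+\epsilon}
\theta(s-t)u(c'_s)\,ds+J(t;t+\epsilon,W'_{t+\epsilon})\right]-V(t,x)\right\}\leq0\;.
\end{equation}
\end{definition}

The modified HJB equation of the problem is
\begin{equation}\label{HJB}
K-V_t=H(x,V_x)\;,\qquad H(x,p)=\max_{c>0}\{u(c)+[f(x)-c]\,p\}\;,
\end{equation}
with $V(T,\cdot)=F$. Our $K$ is the sum of the two terms written $r(T-t)V^S+K$ in
Mar\'{\i}n-Solano and Navas (2009a).

\section{Solving the Dynamic Programming Equation}

It is convenient to measure marginal utility on a logarithmic scale. Put
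\[
C(z)=(u')^{-1}(e^{-z})\;,\qquad B(z)=(F')^{-1}(e^{-z})\;.
\]
Both are increasing homeomorphisms from $\mathbb R$ onto $(0,\infty)$.

\subsection{The discrete time game}

Let $h=T/N\leq\min\{1,1/(2d)\}$ and $\theta_i=\theta(ih)$. At date $j<N$, the
agent with wealth $x$ consumes at rate $c$ and stakes her savings $k=x-hc$ on a
lottery $\kappa>0$ with mean $k$. Her successor receives
\[
\Phi(\kappa)=\kappa+hf(\kappa)\;.
\]
The map $\Phi$ is an increasing bijection of $(0,\infty)$, with $\Phi'\geq1/2$.
Given the rules used from date $j$ on, define
\[
V_j(x)=E_{j,x}\left[\sum_{i=j}^{N-1}\theta_{i-j}u(c_i)h+\theta_{N-j}F(W_N)\right].
\]
Let $\tilde V_j$ be the same expression with each index of $\theta$ raised by
one. The agent at date $j$ maximizes $hu(c)+E\tilde V_{j+1}(\Phi(\kappa))$.

Let $\mathcal V$ be the class of concave $C^1$ functions on $(0,\infty)$ whose
derivative is positive, tends to $\infty$ at $0$, and tends to $0$ at $\infty$.
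The next lemma solves one step. The continuation value $\tilde V$ need not be
concave or differentiable.

\begin{lemma}\label{step}
Let $V^+\in\mathcal V$, and suppose that
\begin{equation}\label{incr}
e^{-\bar rh}\leq\frac{\tilde V(y)-\tilde V(x)}{V^+(y)-V^+(x)}\leq e^{-\ur h}
\qquad\mbox{for all }x<y\;.
\end{equation}
Put $G=\tilde V\circ\Phi$ and
$V(x)=\sup\{hu(c)+EG(\kappa):hc+E\kappa=x\}$. For $p>0$, let $M(p)$ be the set of
maximizers of $G(\kappa)-p\kappa$. Then $M(p)$ is nonempty and compact, and
$V\in\mathcal V$. A feasible choice is optimal if and only if $u'(c)=V'(x)$ and
$\kappa\in M(V'(x))$ almost surely, and such a choice exists. Optimal consumption
and savings are nondecreasing in $x$. For every $\kappa\in M(p)$,
\begin{equation}\label{foc}
e^{-\bar rh}(V^+\circ\Phi)'(\kappa)\leq p\leq e^{-\ur h}(V^+\circ\Phi)'(\kappa)\;.
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $V^+\circ\Phi$ is continuous and positive, with limits $\infty$
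at $0$ and $0$ at $\infty$. By (\ref{incr}), $G(\kappa)-p\kappa$ is continuous,
increases near $0$ and decreases near $\infty$, locally uniformly in $p$. Hence
$M$ is upper hemicontinuous with nonempty compact values. The right and left
difference quotients at a maximizer give (\ref{foc}).

Write $a(p)=\min M(p)$ and $b(p)=\max M(p)$. Adding the two optimality
inequalities shows that $b(p)\leq a(p')$ for $p>p'$. By (\ref{foc}), both $a$ and
$b$ tend to $0$ as $p\to\infty$ and to $\infty$ as $p\to0$. So the intervals
$h(u')^{-1}(p)+[a(p),b(p)]$ are disjoint and cover $(0,\infty)$. The index $p(x)$
of the interval containing $x$ is a nonincreasing surjection onto $(0,\infty)$,
and is therefore continuous.

Fix $x$ and $p=p(x)$. Any choice feasible at a wealth $y$ yields at most
\begin{equation}\label{lagr}
h\max_c\,[u(c)-pc]+\max_\kappa\,[G(\kappa)-p\kappa]+py\;.
\end{equation}
Equality holds exactly when $u'(c)=p$ and $\kappa\in M(p)$ almost surely. For
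$y=x$ it is attained by a lottery on $\{a(p),b(p)\}$. Thus $p(x)$ is a
supergradient of $V$ at $x$, so $V$ is concave and $V'=p$. Consumption is
nondecreasing because $p$ is nonincreasing. Savings lie in $[a(p(x)),b(p(x))]$
and rise one for one with $x$ where $p$ is constant, so they are nondecreasing as
well.
\end{proof}

Let $D$ be a closed subset of $(0,\infty)$ with $\inf D=0$ and $\sup D=\infty$. We
call the components of its complement \emph{gaps}. Let $L_D$ be the fair lottery
that leaves the points of $D$ fixed and sends each point of a gap to its two
endpoints. As an operator, $L_D$ interpolates a function linearly across the
gaps. So it preserves monotonicity, convexity and Lipschitz bounds, and
$L_Dg\geq g$ if $g$ is convex.

We now proceed backwards from $V_N=F$. Suppose that $V_{j+1}\in\mathcal V$, and
that all later consumption rules and transitions are monotone in wealth. Each
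expectation in the sum defining $V_{j+1}$ is then nondecreasing in $x$. Since
$\theta_{i+1}/\theta_i\in[e^{-\bar rh},e^{-\ur h}]$, the pair
$V_{j+1},\tilde V_{j+1}$ satisfies (\ref{incr}). Lemma \ref{step} provides rules
$c_j$ and $k_j$. As the lottery we take $L_j=L_{D_j}$, where $D_j$ is the
complement of the union of the intervals $(a(p),b(p))$. This choice is optimal and
monotone, and $V_j\in\mathcal V$. Taking logarithms in (\ref{foc}), we obtain:

\begin{proposition}\label{discrete}
The rules $(c_j,L_j)$ form a Markov perfect equilibrium of the discrete game, with
stochastically increasing transitions. The functions $z_j=-\log V_j'$ are
continuous and nondecreasing, $c_j=C(z_j)$ for $j<N$, and $B(z_N(x))=x$. For each
possible outcome $\kappa$ of the lottery drawn at $(j,x)$,
\begin{equation}\label{euler}
\log\Phi'(\kappa)-\bar rh\leq z_{j+1}(\Phi(\kappa))-z_j(x)
\leq\log\Phi'(\kappa)-\ur h\;.
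\end{equation}
\end{proposition}

\subsection{Estimates independent of the period length}

From now on $I\subset(0,\infty)$ is a compact interval. The letter $A$ denotes
constants that may depend on $I$ and on the data, but not on $h$ or on the dates.

\begin{lemma}\label{est}
{\rm(a)} Uniformly in $h$ and $j$, the functions $z_j$ are locally bounded and tend
to $-\infty$ at $0$ and to $+\infty$ at $\infty$. Along every path starting in
$I$, wealth and lottery outcomes stay in a fixed compact interval
$I'\subset(0,\infty)$, and $z$ changes by at most $Ah$ per period.

{\rm(b)} The paths $W,W'$ starting at date $j$ from $x<y$ in $I$ can be coupled so
that $W_i\leq W'_i$ and $c_i\leq c'_i$ for all $i$, and
\begin{equation}\label{contr}
E(W'_n-W_n)+h\sum_{i=j}^{n-1}E(c'_i-c_i)\leq A(y-x)\;.
\end{equation}

{\rm(c)} The functions $(jh,x)\mapsto z_j(x)$ are equicontinuous for $x\in I$.
\end{lemma}

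\begin{proof}
(a) By (\ref{euler}), $z$ falls by at most $A_0h$ per period along any path, where
$A_0=|\bar r|+2d$.

Suppose that $z_j(x)\geq\zeta$, and follow the path on which every lottery is lost.
On it $W_{i+1}\leq\Phi(W_i-hc_i)$, $c_i\geq C(\zeta-A_0T)$ and
$W_N\geq B(\zeta-A_0T)$. Since $f(k)\leq A(1+k)$, we also have
$W_N\leq(1+x)e^{AT}$. This bounds $\zeta$ above in terms of $x$. If $x$ is so small
that $f\leq C(\zeta-A_0T)$ on $[0,x]$, then wealth never rises on this path, and
$x\geq B(\zeta-A_0T)$. Hence, for fixed $\zeta$, we have $z_j(x)<\zeta$ for all
small $x$.

For the lower bound, put
\[
m=\tfrac12xe^{-2dT}\;,\qquad A_m=|\ur|+\sup_{[m,\infty)}|f'|\;,\qquad
\zeta=z_j(x)+A_mT\;.
\]
Suppose that $C(\zeta)\leq m/T$, and follow the path on which every lottery is won.
On it $W_{i+1}\geq e^{-2dh}(W_i-hc_i)$. By induction, using (\ref{euler}), savings
stay above $m$ and $z$ rises by at most $A_mh$ per period. Thus
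$B(\zeta)\geq W_N\geq m$. In every case,
\[
z_j(x)\geq\min\{C^{-1}(m/T),B^{-1}(m)\}-A_mT\;,
\]
and the right side tends to $\infty$ with $x$.

Now start in $I$. Along any path $z$ is bounded below, so wealth is bounded away
from $0$. So are the lottery outcomes, because
$\Phi(\kappa)\leq\kappa+|f(\kappa)|$. By (\ref{euler}), $z$ then rises by at most
$Ah$ per period. Hence $z$ is bounded above, and so are wealth and lottery outcomes.

(b) The quantile coupling preserves the order. Lotteries are fair and $f$ is
Lipschitz on $I'$, so
\[
E(W'_{i+1}-W_{i+1})\leq(1+Ah)\,E[W'_i-W_i-h(c'_i-c_i)]\;.
\]
The left side of (\ref{contr}) therefore grows by a factor of at most $1+Ah$ when
$n$ increases by one.

(c) Let $\zeta=z_j(x)$, and suppose that $z_j(y)\geq\zeta+3\epsilon$. By (a), during
a time $\epsilon/A$ we have $z\leq\zeta+\epsilon$ on all paths from $x$, and
$z\geq\zeta+2\epsilon$ on all paths from $y$. Either the horizon is reached within
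this time or it is not. In the two cases, (\ref{contr}) bounds $y-x$ below by a
positive multiple of
\[
B(\zeta+2\epsilon)-B(\zeta+\epsilon)\qquad\mbox{or}\qquad
\epsilon\,[C(\zeta+2\epsilon)-C(\zeta+\epsilon)]\;,
\]
respectively. As $\zeta$ is bounded, this is equicontinuity in $x$.

Next let $\delta=(n-j)h$ be small. Since $|E_{j,x}W_n-x|\leq A\delta$, some path has
$W_n\geq x-A\delta$, and some path has $W_n\leq x+A\delta$. By (a) and monotonicity,
\[
z_n(x-A\delta)-A\delta\leq z_j(x)\leq z_n(x+A\delta)+A\delta\;,
\]
which gives equicontinuity in time.
\end{proof}

Let $P_{j,n}$ be the transition operator from date $j$ to date $n$, and put
$P^h_{t,s}=P_{\lfloor t/h\rfloor,\lfloor s/h\rfloor}$. These kernels need not be
equicontinuous in time, since a large lottery can appear at a single date. The
following weaker property will be sufficient.

\begin{lemma}\label{kernels}
Along a subsequence of $h\to0$, the measures $P^h_{t,s}(x,\cdot)$ converge weakly
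for all $t\leq s$ and all $x$. The limits $P_{t,s}$ satisfy the
Chapman--Kolmogorov equation. For continuous $g$, the function $P_{t,s}g(x)$ is
continuous in $x$ and has one-sided limits in $t$ and in $s$.
\end{lemma}

\begin{proof}
By Lemma \ref{est}(a,b), for $x\in I$ the measures are carried by $I'$, and
$P_{j,n}g$ has Lipschitz constant at most $A\,{\rm Lip}(g)$ on $I$. It is therefore
enough to obtain convergence for rational $x$ and for the functions
$g=(\cdot-q)_+$ with $q$ rational. Convergence for all continuous $g$, locally
uniformly in $x$, then follows.

For such a convex $g$, Jensen's inequality gives
$P_{j,n+1}g(x)\geq P_{j,n}g(x)-Ah$. So $s\mapsto P^h_{t,s}g(x)$ has uniformly
bounded variation. By Helly's theorem we may assume convergence for all rational
$t$ and all $s$.

Now consider the dependence on $t$. For Lipschitz $\psi$ we have
$|P_{i,i+1}\psi-L_i\psi|\leq Ah\,{\rm Lip}(\psi)$ on $I'$. The $L_i$ preserve
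Lipschitz bounds, and
\[
P_{j,m}-L_j\cdots L_{m-1}=\sum_{i=j}^{m-1}P_{j,i}(P_{i,i+1}-L_i)L_{i+1}\cdots L_{m-1}\;.
\]
Hence, for $x\in I$ and $(m-j)h\leq\delta$,
\begin{equation}\label{driftless}
|P_{j,m}\psi(x)-L_j\cdots L_{m-1}\psi(x)|\leq A\delta\,{\rm Lip}(\psi)\;.
\end{equation}
Fix $m\leq n$. On $I'$, the function $P_{m,n}g$ is within $A\delta$ of its piecewise
linear interpolant $\psi$ on a grid of mesh $\delta$, and ${\rm Lip}(\psi)\leq A$.
We can write $\psi=\psi_1-\psi_2$, where the $\psi_l$ are convex, with Lipschitz
constants and bounds on $I'$ that depend on $\delta$ but not on $h$. Each function
$L_j\cdots L_{m-1}\psi_l$ is convex, so it increases when $j$ decreases. Its value
at $x$ stays bounded by (\ref{driftless}).

Cut $[0,s]$ into blocks of length at most $\delta$ and apply this on each block. It
follows that $t\mapsto P^h_{t,s}g(x)$ is within $A\delta$ of a function whose
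variation is bounded independently of $h$. Helly's theorem, applied for
$\delta=1,\frac12,\frac13,\dots$, gives a subsequence that converges for all
rational $s$ and all $t$. It also shows that any pointwise limit of these functions
is a uniform limit of functions of bounded variation, and so has one-sided limits.

For arbitrary $t<s$, choose a rational $v$ between them and use
$P^h_{t,s}=P^h_{t,v}P^h_{v,s}$. Convergence is locally uniform in $x$, so the
product converges. The Chapman--Kolmogorov equation passes to the limit for the
same reason.
\end{proof}

\subsection{The continuous time limit}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)} and $T<\infty$. Along a subsequence of $h\to0$, the
equilibria of Proposition \ref{discrete} converge to a Markov equilibrium $(c,P)$.
The consumption rules converge locally uniformly, and the transition probabilities
converge weakly. Moreover:
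\begin{itemize}
\item[\rm(i)] $V$ is locally Lipschitz and concave in $x$, and $V_x=u'(c)$.
\item[\rm(ii)] For $x\in I$ and every $y$ in the support of $P_{t,s}(x,\cdot)$,
\[
|\log u'(c(s,y))-\log u'(c(t,x))|\leq A(s-t)\;.
\]
\item[\rm(iii)] For all $t<s$ and $x>0$,
\begin{equation}\label{ineq}
V(t,x)-V(s,x)\geq\int_t^s[H(x,V_x(v,x))-K(v,x)]\,dv\;.
\end{equation}
If $f$ is concave, equality holds. In that case, for all $t$ outside a countable
set and all $x$, the derivative $V_t$ exists and {\rm(\ref{HJB})} holds.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The limit plan.} By Lemmas \ref{est} and \ref{kernels}, we may assume that the
kernels converge and that $z_{\lfloor t/h\rfloor}(x)$ converges locally uniformly to
a continuous function $z(t,x)$. Put $c=C(z)$. The identity
$E(W_{i+1}-W_i)=hE[f(W_{i+1})-c_i]+O(h^2)$ yields (\ref{budget}) by dominated
convergence. Thus $(c,P)$ is a Markov plan, and (ii) follows from
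Lemma \ref{est}(a).

Let $K_j=(V_j-\tilde V_j)/h$. Again by dominated convergence,
$V_{\lfloor t/h\rfloor}\to V(t,\cdot)$ and $K_{\lfloor t/h\rfloor}\to K(t,\cdot)$,
with locally uniform bounds. Since $V_j'=e^{-z_j}$, the limit is concave and
$V_x=e^{-z}=u'(c)$. By (\ref{incr}), the increments of $K_j$ are bounded by $A$ times
those of $V_j$. So $K_j$ and $K$ are locally Lipschitz in $x$, uniformly in time.
Lemma \ref{kernels} and dominated convergence now show that $K$ has one-sided limits
in $t$, locally uniformly in $x$. In particular, it is continuous outside a countable
set of dates.

\emph{The equation.} Let $x\in I$, $c=c_j(x)$ and
$y=\Phi(x-hc)=x+h[f(x)-c]+O(h^2)$. The agent may decline the lottery, so
\[
V_j(x)\geq hu(c)+V_{j+1}(y)-hK_{j+1}(y)\;.
\]
By Lemma \ref{est}(c) this gives, uniformly in $j$ and $x$,
\begin{equation}\label{lower}
V_j(x)-V_{j+1}(x)\geq h[H(x,V_j'(x))-K_{j+1}(x)]+o(h)\;.
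\end{equation}
Summing and passing to the limit proves (\ref{ineq}). On the other hand,
\begin{equation}\label{exact}
V_j(x)=hu(c)+EV_{j+1}(\Phi(\kappa))-hEK_{j+1}(\Phi(\kappa))\;.
\end{equation}
Jensen's inequality gives $V_j(x)\leq V_{j+1}(x)+Ah$. With (\ref{lower}), this
completes (i).

The last expectation in (\ref{exact}) is $K_j(x)+o(1)$. Indeed, the two quantities
evaluate the same consumption stream, up to its first period, with the weights
$-\theta'$ shifted by $h$. If $f$ is concave, so is $V_{j+1}\circ\Phi$, and
$EV_{j+1}(\Phi(\kappa))\leq V_{j+1}(y)$. Then (\ref{exact}) gives the reverse of
(\ref{lower}), with $K_j$ in place of $K_{j+1}$. So (\ref{ineq}) is an equality, and
it can be differentiated at each date where $K$ is continuous.

\emph{The equilibrium condition.} Fix $t<T$. Combine (\ref{expand}) with
(\ref{ineq}) for $s=t+\epsilon$. The terms in $K$ cancel up to $o(\epsilon)$, because
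$K$ has a right limit at $t$. Hence, locally uniformly in $y$,
\[
J(t;t+\epsilon,y)\leq V(t,y)-\epsilon H(y,V_x(t,y))+o(\epsilon)\;.
\]
Given a deviation, put $Y=W'_{t+\epsilon}$ and
$\bar c=\epsilon^{-1}\int_t^{t+\epsilon}c'_s\,ds$. By concavity of $u$, its payoff is
at most
\begin{align*}
&E[\epsilon u(\bar c)+V(t,Y)-\epsilon H(Y,V_x(t,Y))]+o(\epsilon)\\
&\qquad\leq E[V(t,Y)+\epsilon(\bar c-f(Y))V_x(t,Y)]+o(\epsilon)\\
&\qquad=EV\big(t,Y+\epsilon(\bar c-f(Y))\big)+o(\epsilon)
\leq V(t,x+e_\epsilon)+o(\epsilon)\;.
\end{align*}
The last step uses the concavity of $V$ and the martingale property, with
\begin{equation}\label{error}
e_\epsilon=E\int_t^{t+\epsilon}[f(W'_s)-f(W'_{t+\epsilon})]\,ds\;.
\end{equation}
Since $W'$ is bounded and right continuous at $t$, we have $e_\epsilon=o(\epsilon)$.
This proves (\ref{eq}).
\end{proof}

By (ii), a lottery can make wealth jump, but never consumption. An immediate lottery
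takes place within an interval on which $V(t,\cdot)$ is affine.

\section{Equilibria for the Linear and Ramsey Technologies}

\subsection{Linear Technology: One Lottery Is Enough}

Let $f(x)=\mu_0x$, with $\mu_0\in\mathbb R$. Since the technology is linear, a lottery
that a later self would draw can be drawn at once at no cost.

\begin{theorem}\label{one}
Let $f(x)=\mu_0x$, and let $(c,P)$ be the equilibrium of Theorem \ref{main}. There are
closed sets $\mathcal D_t\subset(0,\infty)$, with infimum $0$ and supremum $\infty$,
such that:
\begin{itemize}
\item[\rm(i)] From $x\in\mathcal D_t$ the path is deterministic. It solves
$\dot W_s=\mu_0W_s-c(s,W_s)$ and satisfies $W_s\in\mathcal D_s$. Along it, $\log u'(c)$
is Lipschitz with derivative in $[\ur-\mu_0,\bar r-\mu_0]$.
\item[\rm(ii)] From $x\notin\mathcal D_t$ the agent draws at once the fair lottery between
the two neighboring points of $\mathcal D_t$. That is,
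$P_{t,s}=L_{\mathcal D_t}P_{t,s}$ for $s>t$. The rule $c(t,\cdot)$ is constant on each
gap, and maps $\mathcal D_t$ onto $(0,\infty)$.
\item[\rm(iii)] If $\mathcal D_s$ has a gap of length greater than $\ell$, then for every
$t<s$ the set $\mathcal D_t$ has a gap of length at least $e^{-\mu_0(s-t)}\ell$.
\item[\rm(iv)] Condition {\rm(\ref{eq})} holds uniformly over all deviations with values in
a given compact set.
\end{itemize}
\end{theorem}

\begin{proof}
In the discrete game, let $\mathcal D^h_j=\{x:k_j(x)\in D_j\}$ for $j<N$, and
$\mathcal D^h_N=(0,\infty)$. The gaps of $\mathcal D^h_j$ are translates of those of
$D_j$. On each of them $z_j$ is constant, while $\tilde V_j$ and all the functions
$P_{j,n}g$, $n>j$, are affine.

Let $U$ be such a gap. As $\Phi$ is linear, the function $G=\tilde V_j\circ\Phi$ used at
date $j-1$ is affine on $\Phi^{-1}(U)$. A smallest or largest maximizer of
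$G(\kappa)-p\kappa$ cannot be interior to an interval where $G$ is affine. Every point of
$D_{j-1}$ is such a maximizer, so
\begin{equation}\label{nested}
\Phi^{-1}(U)\cap D_{j-1}=\emptyset\;.
\end{equation}
This has two consequences. First, $\Phi(D_{j-1})\subset\mathcal D^h_j$, so a path
starting in $\mathcal D^h_{j-1}$ never meets a lottery. Second, $\mathcal D^h_{j-1}$ has a
gap $U'$ of length at least $|U|/(1+h\mu_0)$. The two successors of a point of $U'$ lie on
either side of $U$. By (\ref{euler}), the value of $z_{j-1}$ on $U'$ is therefore within
$Ah$ of the value of $z_j$ on $U$.

Define $\mathcal D_t$ as the set of $x$ such that $P_{t,s}(x,\cdot)$ is a point mass for
all $s$. Then (i) follows from (\ref{budget}), the Chapman--Kolmogorov equation and
(\ref{euler}).

Fix $t<T$, and let $\mathcal D'$ be any subsequential Kuratowski limit of
$\mathcal D^h_{\lfloor t/h\rfloor}$. The kernels converge locally uniformly in $x$, so
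$\mathcal D'\subset\mathcal D_t$. A compact interval disjoint from $\mathcal D'$ lies in a
discrete gap for small $h$. Hence, on each gap of $\mathcal D'$, the function $z(t,\cdot)$
is constant and $P_{t,s}g$ is affine for $s>t$. By Lemma \ref{est}(a), $z(t,\cdot)$ is onto
$\mathbb R$, so each gap has both endpoints in $(0,\infty)$. Thus
$P_{t,s}=L_{\mathcal D'}P_{t,s}$. The paths from the two endpoints of a gap are distinct for
$s$ near $t$, so no point of the gap belongs to $\mathcal D_t$. Therefore
$\mathcal D'=\mathcal D_t$. This proves (ii), and shows that the discrete sets converge to
$\mathcal D_t$.

Under the hypothesis of (iii), $\mathcal D^h_{\lfloor s/h\rfloor}$ has a gap of length at
least $\ell$ for small $h$. Iterate the second consequence of (\ref{nested}) back to date
$\lfloor t/h\rfloor$. The values of $z$ on the resulting gaps are bounded, so these gaps stay
in a compact set, and (iii) follows in the limit. Finally, for linear $f$ the error
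(\ref{error}) is $O(\epsilon^2)$ uniformly over the deviations in (iv). All the other error
terms in the proof of (\ref{eq}) were already uniform.
\end{proof}

Thus every initial rate of consumption starts a deterministic equilibrium path. The lottery is
needed only because the initial wealths of these paths may not fill $(0,\infty)$. If $r$ is
constant they do fill it: by (i), the endpoints of a gap would have the same consumption path
and bequest, and hence would be equal.

\subsection{Linear Technology: Lotteries Cannot Be Avoided}

We say that a plan is \emph{lottery-free} on $[t_0,T]$ if $P_{t,s}(x,\cdot)$ is a point mass
for all $s\geq t\geq t_0$ and all $x$. The next result concerns all equilibria in the sense of
Definition \ref{defeq}, and not only limits of discrete games.

\begin{theorem}\label{need}
Let $f(x)=\mu_0x$, let $r\in C^1$ with $r'(0)\neq0$, and let $u,F\in C^2$ with $u'',F''<0$. For
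every $x_0>0$ and $0<\beta<\min\{1,T\}$ there is a bequest function $\tilde F$ satisfying
{\rm(A2)}, with
\[
\tilde F-F\in C^\infty,\qquad|\tilde F''/F''-1|\leq\beta,\qquad
\tilde F'(x)=F'(x)\ \mbox{ for }|x-x_0|\geq\beta,
\]
for which no Markov equilibrium is lottery-free on $[T-\beta,T]$.
\end{theorem}

\begin{proof}
Let $\Psi$ be a compactly supported tent function with slopes $\pm\beta/2$, and let
$\Psi_n\to\Psi$ be mollifications of it. Put $\delta=1/n$ and
\[
F_n'(x)=F'(x)+\delta^3F''(x_0)\,\Psi_n\big((x-x_0)/\delta^3\big)\;.
\]
For large $n$, the function $F_n$ satisfies (A2) and the three displayed conditions. Suppose
that, for infinitely many $n$, it admits an equilibrium which is lottery-free on $[T-\beta,T]$.
We work on $[T-\delta,T]$, with constants independent of $n$.

\emph{Step 1: the first order condition.} By (\ref{budget}), paths solve $\dot W=\mu_0W-c$. Two
paths that meet coincide afterwards, so paths are ordered. One admissible deviation is to draw a
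two-point lottery $Y$ and then follow the plan. It pays $EV(t,Y)$, so (\ref{eq}) implies that
$V(t,\cdot)$ is concave.

Fix $t<T$. For all but countably many $x$, the ordered family of paths from date $t$ is continuous
at $x$ and $V(t,\cdot)$ is differentiable at $x$. Take such an $x$. The path from a nearby point
$(t+\epsilon,y)$ is trapped between paths from date $t$ that start close to $x$. Hence
$K(t+\epsilon,y)\to K(t,x)$ and $V(t+\epsilon,y)\to V(t,x)$ as $(\epsilon,y)\to(0+,x)$. So the
concave functions $V(t+\epsilon,\cdot)$ converge to $V(t,\cdot)$, and their difference quotients
between points tending to $x$ converge to $V_x(t,x)$. For a constant deviation $c'$ with no lottery,
(\ref{expand}) and (\ref{eq}) now give
\[
u(c')-u(c(t,x))-[c'-c(t,x)]V_x(t,x)\leq0\;.
\]
Thus $V_x=u'(c)$ at $(t,x)$. By continuity of $c$, this holds everywhere, including $t=T$.

It follows that $c$ is nondecreasing in $x$, so paths depend continuously on their initial data.
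Then $V$ and $K$ are continuous. Along paths $dV/dt=K-u(c)$, so $V$ is $C^1$ and solves (\ref{HJB}).

\emph{Step 2: the Euler inequality.} Let $r_-$ and $r_+$ be the extremes of $r$ on $[0,\delta]$.
Future consumption and the bequest are nondecreasing in $x$. Hence the increments of $K$ in $x$ lie
between $r_-$ and $r_+$ times those of $V$. Given a path $W$, compare it with the shifted path
$W+be^{\mu_0t}$, which finances the same consumption. (Dafermos (2006) uses such a comparison for
balance laws.) By (\ref{HJB}), the difference $\Delta(t)=V(t,W_t+be^{\mu_0t})-V(t,W_t)$ satisfies
\[
\Delta'(t)\leq K(t,W_t+be^{\mu_0t})-K(t,W_t)\;.
\]
So $\Delta'\leq r_+\Delta$ for $b>0$, and $\Delta'\leq r_-\Delta$ for small $b<0$. Integrate, divide
by $b$, and let $b\to0$ from each side. The logarithmic growth rate of $e^{\mu_0t}u'(c)$ along the path
then lies in $[r_-,r_+]$.

Label the paths by their wealth $\xi$ at date $T-\delta$. Write $W(\tau,\xi)$, $c(\tau,\xi)$ and
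$z(\tau,\xi)=-\log u'(c(\tau,\xi))$ for their values at date $T-\tau$, and $w(\xi)=W(0,\xi)$. All these
functions are continuous and nondecreasing in $\xi$. Define $\eta$ by
\begin{equation}\label{eta}
e^{-z(\tau,\xi)}=F_n'(w(\xi))\,\theta(\tau)e^{\mu_0\tau}[1-\eta(\tau,\xi)]\;.
\end{equation}
Since $r_+-r_-\leq A\delta$, we have shown that $|\eta|\leq A\delta^2$. In particular, an upper bound on
$w$ bounds consumption, and therefore $\xi$. As also $w\leq e^{\mu_0\delta}\xi$, the map $w$ is onto
$(0,\infty)$.

\emph{Step 3: a sharper bound.} Let $d$ denote the Stieltjes differential in $\xi$. The budget equation
and the identity $V_x=u'(c)$ give
\begin{align*}
e^{\mu_0\tau}dW(\tau)&=dw+\int_0^\tau e^{\mu_0\sigma}dc(\sigma)\,d\sigma\;,\\
e^{-z(\tau)}dW(\tau)&=\theta(\tau)F_n'(w)\,dw+\int_0^\tau\theta(\tau-\sigma)e^{-z(\sigma)}dc(\sigma)\,d\sigma\;.
\end{align*}
Divide the second line by $\theta(\tau)F_n'(w)$ and subtract it from the first. With
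$\Theta=\theta(\tau-\sigma)\theta(\sigma)/\theta(\tau)$, we get
\begin{equation}\label{key}
\eta(\tau)e^{\mu_0\tau}dW(\tau)=\int_0^\tau\big[1-\Theta\,(1-\eta(\sigma))\big]e^{\mu_0\sigma}dc(\sigma)\,d\sigma\;.
\end{equation}
Here $1-\Theta=-r'(0)\sigma(\tau-\sigma)+o(\delta^2)$, so the bracket is $O(\delta^2)$.

Let $(\tau_1,\xi_1)$ maximize $|\eta|-|w-x_0|$, and put $Y=|\eta(\tau_1,\xi_1)|$. The maximum is
nonnegative, so $|w(\xi_1)-x_0|\leq A\delta^2$. Also $|\eta|\leq2Y$ wherever $|w-w(\xi_1)|\leq Y$. Now
$z(\tau_1,\cdot)$ is monotone, and $\log F_n'$ is uniformly Lipschitz near $x_0$. By (\ref{eta}), there is
an interval of labels on which $\eta(\tau_1,\cdot)$ keeps its sign and has modulus at least $Y/2$, while
$w$ increases by $aY$, for a constant $a\in(0,1]$. This interval starts at $\xi_1$ if the sign is positive,
and ends there if it is negative. On it each $c(\sigma,\cdot)$ varies by at most $AY$, again by (\ref{eta}).

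Integrate (\ref{key}) over this interval, and use $e^{\mu_0\tau}dW(\tau)\geq dw$. This gives
$aY^2/2\leq A\delta^3Y$. Consequently
\begin{equation}\label{cubic}
|\eta|\leq A\delta^3+|w-x_0|\;.
\end{equation}

\emph{Step 4: rescaling.} Put $z_0=-\log F'(x_0)$, $m=(w-x_0)/\delta^3$ and, for $s\in[0,1]$,
\[
\zeta_n(s,\xi)=\delta^{-3}\big[-\log F_n'(w(\xi))-z_0-\log(1-\eta(\delta s,\xi))\big]\;.
\]
Then $z(\delta s,\xi)-\delta^3\zeta_n(s,\xi)$ does not depend on $\xi$, and equals $z_0+O(\delta)$. So
$\zeta_n$ is nondecreasing in $\xi$, and is a function of $(s,m)$ outside countably many values of $m$. By
(\ref{cubic}) it is bounded when $m$ is bounded. On such a set, uniformly in $s$,
\[
\delta^{-3}\eta(\delta s)=\zeta_n(s)-\zeta_n(0)+o(1)\;,\qquad
\delta^{-3}dc(\delta s)=[C'(z_0)+o(1)]\,d\zeta_n(s)\;.
\]
Moreover, $\delta^{-3}e^{\mu_0\tau}dW(\tau)$ differs from $dm$ by a measure of mass $O(\delta)$. Multiply
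(\ref{key}) by $\delta^{-6}\varphi(m)$, with $\varphi\in C_c^\infty(\mathbb R)$, and integrate by parts. With
$\alpha=-r'(0)C'(z_0)\neq0$,
\[
\int\varphi\,[\zeta_n(s)-\zeta_n(0)]\,dm=-\alpha\int_0^s\sigma(s-\sigma)\int\varphi'\zeta_n(\sigma)\,dm\,d\sigma+o(1)\;.
\]
A local weak-$*$ limit $\zeta$ therefore solves, in this integrated sense,
\begin{equation}\label{side}
\zeta_{ss}=\alpha s\,\zeta_m\;,\qquad\zeta_s(0,m)=0\;,\qquad
\zeta(0,m)=-\frac{F''(x_0)}{F'(x_0)}\,[m+\Psi(m)]\;.
\end{equation}

\emph{Step 5: the contradiction.} The equation in (\ref{side}) is parabolic, with wealth in the role of time.
We show that its first boundary condition forces $\zeta(0,\cdot)$ to be smooth. Reflecting $m$ if necessary,
assume $\alpha>0$. Let
\[
\Gamma(s,y)=y^{-2/3}e^{-\alpha s^3/(9y)}\quad\mbox{for }y>0\;,\qquad\Gamma(s,y)=0\quad\mbox{for }y\leq0\;.
\]
On $\{s\geq0\}\setminus\{(0,0)\}$ this function is smooth and satisfies $\Gamma_{ss}=\alpha s\Gamma_y$ and
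$\Gamma_s(0,y)=0$. For $y>0$, the measure $\alpha s\Gamma(s,y)\,ds$ has a constant mass $\gamma_0>0$, which
concentrates at $s=0$ as $y\downarrow0$.

Take $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and put $\phi(s,y)=\chi(s)\chi(y)\Gamma(s,y)$. Then
$R=\phi_{ss}-\alpha s\phi_y$ vanishes near the origin, so it is smooth with compact support. After
mollification in $m$, the function $\zeta$ is a classical solution. For $m<m_0$, two integrations by parts give
\[
\frac{d}{dm}\int_0^1\alpha s\,\zeta(s,m)\phi(s,m_0-m)\,ds=\int_0^1\zeta(s,m)R(s,m_0-m)\,ds\;.
\]
Integrating over $m<m_0$ and removing the mollification, we find
\[
\gamma_0\,\zeta(0,m_0)=\int_0^1\!\!\int_{\mathbb R}\zeta(s,m)R(s,m_0-m)\,dm\,ds\;.
\]
The right side is a smooth function of $m_0$. This contradicts (\ref{side}), since $\Psi$ has corners.
\end{proof}

Combining this result with Theorem \ref{one}(iii), we obtain:

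\begin{corollary}
For the data of Theorem \ref{need}, with bequest function $\tilde F$, the equilibrium of Theorem \ref{main}
prescribes a lottery on an interval of wealth levels at every date $t\leq T-\beta$. The length of this interval
is bounded below uniformly in $t$.
\end{corollary}

This applies, for instance, to $u(c)=\ln c$, to Barro's discount rate $r(\tau)=\rho+be^{-\gamma\tau}$ with
$b,\gamma>0$, and to suitable smooth bequest functions arbitrarily close in $C^2$ to $a\ln x$.

\subsection{The Ramsey Model with an Infinite Horizon}

Let $T=\infty$, with no bequest. A plan is \emph{stationary} if $c$ does not depend on $t$ and $P_{t,s}$ depends
only on $s-t$. We assume:
\begin{itemize}
\item[(A4)] $r\geq0$, $\int_0^\infty\theta(s)\,ds<\infty$, and there are $0<x_1<x_2$ such that
\[
f>0\ \mbox{ on }(0,x_2]\;,\qquad\inf_{(0,x_1]}f'>\bar r\;,\qquad\sup_{[x_2,\infty)}f'<0\;.
\]
\end{itemize}
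The conditions on $f$ hold for $f(x)=x^\gamma-dx$.

\begin{theorem}\label{stat}
Assume {\rm(A1)}, {\rm(A3)}, {\rm(A4)}, and {\rm(A2)} for $u$. Then there is a stationary Markov equilibrium on
$(0,\infty)$. Its value function is concave, $V'=u'(c)$, and $K\geq H(x,V')$, with equality everywhere if $f$ is
concave.
\end{theorem}

\begin{proof}
\emph{Step 1: a stationary discrete equilibrium.} Fix a small $h$. Let $u_h$ be a bounded function satisfying (A2)
that equals $u$ on $[h,1/h]$, extended continuously to $0$. Let $\mathcal S$ be the set of pairs $(c,L)$ on
$[0,\infty)$ with the following properties. The functions $c(x)$ and $x-hc(x)$ are nondecreasing and vanish at $0$.
The probability kernel $L$ leaves $0$ fixed, and maps bounded nondecreasing $1$-Lipschitz functions to functions of
the same kind. In particular, $L(k,\cdot)$ has mean at most $k$. With pointwise convergence of $c$ and weak
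convergence of each $L(k,\cdot)$, the set $\mathcal S$ is convex, compact and metrizable.

If all later selves use $(c,L)$, the continuation value is
\[
\tilde V(x)=h\sum_{i\geq0}\theta_{i+1}E_xu_h(c(W_i))\;.
\]
It is bounded, continuous and nondecreasing. It depends continuously on $(c,L)$, locally uniformly in $x$: this holds
for each term by induction, and the series converges uniformly. The same is true of $G=\tilde V\circ\Phi$. By Markov's
inequality it is also true of the least concave majorant
$\hat G(k)=\sup\{EG(\kappa):\kappa\geq0,\ E\kappa\leq k\}$.

Call $(c',L')\in\mathcal S$ a best reply if $c'(x)$ maximizes $hu_h(c)+\hat G(x-hc)$ over $[0,x/h]$ for every $x$, and
$L'G=\hat G$. The maximizer $c'$ is unique, and has the required monotonicity because both terms are concave. For $L'$
we may take the fair lottery across the gaps of $\{G=\hat G\}$. This set contains $0$. It is also unbounded, since
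otherwise $\hat G$ would be affine and bounded, hence constant and equal to $G$, beyond its last point. So the best
reply correspondence has nonempty convex values and a closed graph. On a compact convex subset of a locally convex space
such a correspondence has a fixed point (Glicksberg (1952)).

At the fixed point, $V(x)=\max_c\{hu_h(c)+\hat G(x-hc)\}$ is bounded and concave. Since $u_h'(0+)=\infty$, we have
$V'(0+)=\infty$. For the same reason $c(x)>0$ for $x>0$, so $V'=u_h'(c)$ there. Thus $V\in\mathcal V$, and (\ref{incr})
holds with $V^+=V$ by monotonicity. The bound (\ref{lagr}) is strict for unfair lotteries and for lotteries that charge
$0$. By Lemma \ref{step}, the equilibrium lotteries are therefore fair and compactly supported in $(0,\infty)$. They
satisfy (\ref{euler}), with the single function $z=-\log V'$ and with $\ur=0$.

\emph{Step 2: uniform bounds.} Let $h$ be small. If $x\leq x_1$, the lowest outcome of the lottery is at most $x_1$. By
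(A4) and (\ref{euler}), $z$ rises after this outcome, so every successor of $x$ exceeds $x$.

Fix $x_3>x_2$ with $f>0$ on $(0,x_3]$, and let $x\geq x_3$. After an outcome $\kappa\geq x_2$, the value of $z$ falls, so
$\Phi(\kappa)<x$. After an outcome $\kappa<x_2$, we have $\Phi(\kappa)<\Phi(x_2)<x$. Since transitions are monotone, every
interval $[x',x'']$ with $x'\leq x_1$ and $x''\geq x_3$ is invariant. Hence paths from $I$ stay in a compact interval
forever, and $z$ changes along them by at most $Ah$ per period.

Expected consumption over one unit of time is at most $A$, by the budget equation. As $z$ moves at a bounded rate, this
bounds $z$ above on $I$.

For a lower bound, recall that all successors of $x_3$ are below $x_3$. This forces $c(x_3)>f(x_3-hc(x_3))$, and so
$c(x_3)\geq f(x_3)/2$. Given $x<x_3$, put $\gamma=\frac12\min_{[x/2,x_3]}f>0$ and follow the highest outcomes. While wealth
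is below $x_3$ and consumption is below $\gamma$, wealth rises by at least $h\gamma$ per period. So consumption reaches
$\gamma$ within a time $x_3/\gamma+h$. This bounds $z(x)$ below. In particular, for small $h$, the functions $u_h$ and $u$
agree along all paths from $I$.

\emph{Step 3: the limit.} On bounded time intervals, the proofs of Lemma \ref{est}(b,c) use only these bounds and the
monotonicity and fairness of the lotteries. So $z$ converges locally uniformly along a subsequence. By the first Helly
argument in Lemma \ref{kernels}, we may assume that the $\lfloor s/h\rfloor$-step kernels converge for every $s$, to
kernels $\bar P_s$.

The integers $\lfloor s/h\rfloor+\lfloor s'/h\rfloor$ and $\lfloor(s+s')/h\rfloor$ differ by at most one. Hence
$\bar P_s\bar P_{s'}=\bar P_{s+s'}$ whenever $s+s'$ is not one of the countably many discontinuity dates. The right limits
$P_s=\bar P_{s+}$, $s>0$, therefore form a semigroup. They give the same budget equation and the same payoffs as the
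$\bar P_s$.

Utility is bounded along paths from $I$, and $\theta$ and $\theta'$ are integrable. So the discrete functions $V$ and $K$
converge, and the estimate (\ref{expand}) and the one following (\ref{exact}) remain valid. The rest of the proof of
Theorem \ref{main} applies unchanged, with $V$ and $K$ independent of time.
\end{proof}

\section{Concluding remarks}

Under (A1)--(A3), and (A4) for an infinite horizon, the saving problem with non-constant discounting has a Markov equilibrium
in continuous time as soon as fair lotteries are available. No exogenous noise, short horizon or special functional form is
needed. The equilibrium arises from the discrete time games along a subsequence. For concave technologies it solves the
modified HJB equation outside countably many dates, with the non-local term computed as an expectation over the lotteries.

For a linear technology, the equilibrium path is deterministic after one initial lottery. By Theorem \ref{need}, there are
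smooth data for which a strictly risk averse agent must take fair bets in every equilibrium with a continuous consumption
rule.

Three questions are not settled here. We do not know when the whole sequence of discrete equilibria converges. We do not know
whether an equilibrium, possibly with a discontinuous rule, always exists when lotteries are forbidden. Finally, our estimates
use the order of the real line, and do not cover several state variables.

\begin{thebibliography}{}

\bibitem{Ba99} Barro, R.J. (1999). Ramsey meets Laibson in the neoclassical growth model. Quarterly Journal of Economics 114,
1125--1152.

\bibitem{CW16} Cao, D. and Werning, I. (2016). Dynamic savings choices with disagreements. NBER Working Paper 22007.

\bibitem{CE16} Chatterjee, S. and Eyigungor, B. (2016). Continuous Markov equilibria with quasi-geometric discounting. Journal of
Economic Theory 163, 467--494.

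\bibitem{Da06} Dafermos, C.M. (2006). Continuous solutions for balance laws. Ricerche di Matematica 55, 79--91.

\bibitem{De26} Desmettre, S. (2026). Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions.
arXiv:2610.18376.

\bibitem{EL06} Ekeland, I. and Lazrak, A. (2006). Being serious about non-commitment: subgame perfect equilibrium in continuous time.
arXiv:math/0604264.

\bibitem{EL10} Ekeland, I. and Lazrak, A. (2010). The golden rule when preferences are time inconsistent. Mathematics and Financial
Economics 4, 29--55.

\bibitem{EP08} Ekeland, I. and Pirvu, T.A. (2008). Investment and consumption without commitment. Mathematics and Financial Economics 2,
57--86.

\bibitem{Gl52} Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash
equilibrium points. Proceedings of the American Mathematical Society 3, 170--174.

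\bibitem{HL01} Harris, C. and Laibson, D. (2001). Dynamic choices of hyperbolic consumers. Econometrica 69, 935--957.

\bibitem{Ka07} Karp, L. (2007). Non-constant discounting in continuous time. Journal of Economic Theory 132, 557--568.

\bibitem{Ke72} Kellerer, H.G. (1972). Markov-Komposition und eine Anwendung auf Martingale. Mathematische Annalen 198, 99--122.

\bibitem{KS03} Krusell, P. and Smith, A.A. (2003). Consumption-savings decisions with quasi-geometric discounting. Econometrica 71,
365--375.

\bibitem{LMWa} L\"u, Q., Ma, B. and Wang, H. (2026a). Global well-posedness of fully nonlinear equilibrium HJB equations.
arXiv:2612.24784.

\bibitem{LMWb} L\"u, Q., Ma, B. and Wang, H. (2026b). Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations.
arXiv:2612.35173.

\bibitem{MN09a} Mar\'{\i}n-Solano, J. and Navas, J. (2009a). Consumption and portfolio rules for time-inconsistent investors.
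arXiv:0901.2484.

\bibitem{MN09b} Mar\'{\i}n-Solano, J. and Navas, J. (2009b). Non-constant discounting in finite horizon: The free terminal time case.
Journal of Economic Dynamics and Control 33, 666--675.

\bibitem{Mb26} Mbodji, O. (2026). Time consistent portfolio strategies for a general utility function. arXiv:2602.18157.

\bibitem{Me69} Merton, R.C. (1969). Lifetime portfolio selection under uncertainty: the continuous time case. Review of Economics and
Statistics 51, 247--257.

\bibitem{PY73} Peleg, B. and Yaari, M.E. (1973). On the existence of a consistent course of action when tastes are changing. Review of
Economic Studies 40, 391--401.

\bibitem{Po68} Pollak, R.A. (1968). Consistent planning. Review of Economic Studies 35, 201--208.

\bibitem{St56} Strotz, R.H. (1956). Myopia and inconsistency in dynamic utility maximization. Review of Economic Studies 23, 165--180.

\bibitem{Yo12} Yong, J. (2012). Time-inconsistent optimal control problems and the equilibrium HJB equation. Mathematical Control and
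Related Fields 2, 271--329.

\end{thebibliography}
\end{document}
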